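# The Road Not Revisited: A Short Proof That Inefficient Cascades Can Survive Observable Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Cao and Hirshleifer (2002) on social learning from past actions and payoffs. There are finitely many projects with independent states and no ties in mean payoffs. Payoffs and private signals take finitely many values, and no signal rules out a state. Then a permanent cascade forms almost surely. If, in addition, no project is always best and no payoff rules out a state, the permanent cascade is inefficient with positive probability, and for suitable priors earlier cascades can break. The proof uses the variance of a sample average and a comparison of states, in place of martingale convergence and random walks.

> Yet knowing how way leads on to way,
> I doubted if I should ever come back.
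>
> —Robert Frost, "The Road Not Taken"

## 1 Introduction

People who see only the choices of their predecessors may rationally disregard their own information, and may all end up choosing badly (Banerjee (1992), Bikhchandani, Hirshleifer and Welch (1992)). One might hope that seeing how those choices turned out would cure the problem. Proposition 1 of Cao and Hirshleifer (2002), henceforth CH, says that it does not. Cascades still form, and although bad payoffs can dislodge them, a mistaken one may last forever.

CH prove this by following public beliefs. They apply the martingale convergence theorem to likelihood ratios and examine the possible limits. They then use Jensen's inequality and a theorem on random walks with drift to keep beliefs in the cascade region. Beliefs are awkward to follow here, because an action based on signals about two projects can make their states dependent in the eyes of later observers. Payoffs from one project then move beliefs about the other, an effect that CH's random-walk calculation leaves out.

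Our proof of formation and persistence never computes a belief. It rests on two observations.

The first is that *switching stops*. Suppose that two projects have each been tried $k$ times, and consider the first person who then picks the one with the worse record over those trials. Being rational, he gains on average by going against the record. He can gain only when the record is misleading, so such a person exists with probability $O(1/k)$.

The second is that *a permanent cascade tests only the project being used*. If society can settle on $Y$ in one state and on $Z$ in another, then it can settle on either in the hybrid state that takes $Y$'s quality from the first and $Z$'s from the second. One of these two outcomes is a mistake.

The argument covers any finite number of projects, payoffs and signals, an extension that CH announce in their footnote 9. We make explicit two conditions that their proof uses: no project is always best, and no payoff rules out a state. Neither can be omitted from the claim that inefficient cascades persist.

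Both observations have antecedents. Stopping at the first person who picks a given action is the device in Sellke's proof that a greedy Bayesian bandit algorithm may never try an arm (see Slivkins (2019, ch. 11) and Banihashem, Hajiaghayi, Shin and Slivkins (2023, Theorem 6.1)). Comparing a rational choice with one that could have been copied is familiar from work on consensus (Gale and Kariv (2003), Rosenberg, Solan and Vieille (2009)). Aoyagi (1998) and Brânzei and Peres (2019) show that long-lived players settle on a common arm.

The idea that an unused action can hide a mistake goes back at least to Rothschild (1974). Its closest form to ours is the "decoy" of Slivkins, Xu and Zuo (2025), a second environment that agrees with the true one on the arm being played. They study a greedy algorithm without private signals and estimate its chance of being trapped directly. When only actions are observed, Smith and Sørensen (2000) and, with many states, Chen (2026) obtain incorrect herds through martingale convergence.

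What we add is the second-moment form of the stopping argument and its combination with the hybrid state, which makes any estimate of the trapping probability unnecessary. Our comparisons are with the 2002 text of CH. We have not examined the proofs in its published version, Cao, Han and Hirshleifer (2011).

Section 2 gives definitions and an example, Section 3 states the model and results, and Section 4 concludes. All proofs are in the Appendix, and none relies on the results cited above.

## 2 Cascades with Observable Payoffs: Definitions and an Example

Individuals choose among projects one after another. A *history* is a finite record of actions and payoffs that has positive probability. Each individual sees the history so far and a private signal.

**Definition:** *An individual is in a **cascade on project $n$** if, at the history he faces, every signal leads him to choose $n$. The cascade **lasts forever** if all later individuals are also in a cascade on $n$. It is **inefficient** if another project has a higher mean payoff in the true state.*

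To see the idea, take CH's numerical example. Project $Y$ pays 1 with probability 0.8 in its up state and 0.2 in its down state. For project $Z$ the probabilities are 0.7 and 0.3. Otherwise the payoff is 0.

Suppose that society settles correctly on $Z$ when $Y$ is down and $Z$ is up. Then some particular finite history is followed, with positive probability, by an unending cascade on $Z$. That history can also occur when both projects are up. From then on signals are ignored, and the payoffs of $Z$ have the same distribution as before. The cascade is therefore just as likely to continue forever, although $Y$ is now better.

## 3 A Model with Observable Payoffs

### 3.1 Payoffs with Transient Shocks

#### 3.1.1 The Setting

There are finitely many projects. Project $n$ has a fixed, unobserved state $s_n\in\{u_n,d_n\}$. These states are independent, and each value has positive prior probability. We write $s=(s_n)$, and $Pr_s$ for probability given $s$.

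Given $s$, each adoption of $n$ yields an independent payoff from a distribution $\mu(\cdot|s_n)$ with finite support and mean $\bar v_n=\bar v_n(s_n)$. States are labelled so that $\bar v_n(u_n)\ge\bar v_n(d_n)$. The *best* project in state $s$ is the one with the highest mean.

Private signals take values in a finite set. Given $s$, they are i.i.d. across individuals and independent of the payoff draws. Every signal has positive probability in every state, and $\delta>0$ denotes the least of these probabilities.

Each individual chooses a project with the highest expected payoff given the history and his signal. Ties are broken by a fixed rule that may depend on both. CH's model is the case of two projects, binary payoffs, and one binary signal about each project.

**Assumption 1: No ties.** If $n\ne n'$, then $\bar v_n\neq\bar v_{n'}$ in every state.

**Assumption 2: No dominant project.** No project is best in every state.

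**Assumption 3: No revealing payoffs.** For each $n$, the distributions $\mu(\cdot|u_n)$ and $\mu(\cdot|d_n)$ have the same support.

Assumption 1 is CH's. With two projects, Assumption 2 is, up to relabelling, the ordering $\bar v_Y(u_Y)>\bar v_Z(u_Z)>\bar v_Y(d_Y)$ adopted in their proof. If it fails, everyone chooses the dominant project and no cascade is inefficient.

With binary payoffs, Assumption 3 holds whenever payoffs are random in each state, as in CH's Section 3.1. They use it in their part (ii) to carry a history from one state to another. Section 3.2 describes what happens without it.

#### 3.1.2 Implications

**Proposition 1** *Under Assumption 1:*

*(i) With probability one, there is a project on which all but finitely many individuals are in a cascade. In particular, the probability that a cascade has started by Individual $i$ tends to one.*

*Under Assumptions 1–3:*

*(ii) An inefficient cascade occurs with positive probability.*

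*(iii) With positive probability, an inefficient cascade occurs and lasts forever.*

*(iv) A cascade can have probability less than one of lasting forever. This is so for a cascade on $n$ at history $h$ whenever $\bar v_n(u_n)>\bar v_n(d_n)$ and, for some project $n'$ and some signal $\sigma$ of the individual facing $h$,*

$$E[\bar v_{n'}\mid h,\sigma,s_n=d_n]>\bar v_n(d_n).\tag{1}$$

*For given payoff and signal distributions, Individual 1 is in such a cascade if the prior probabilities of the up states are close enough to one.*

For Part (i), the first observation of the Introduction shows that everyone eventually takes the same action. Such a herd must become a cascade, since each person outside a cascade would leave the herd with probability at least $\delta$. Parts (ii) and (iii) then follow together from the hybrid state.

Condition (1) says that someone who learned that $n$ was down would, on some signal, abandon it. A long enough run of unfavorable payoffs has the same effect. With two projects, the hypotheses of Part (iv) hold, whatever the prior, for every cascade on the project with the lower down-state mean.

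### 3.2 Payoffs That Can Reveal the State

CH also discuss payoffs that are deterministic given the state. Part (i) covers this case, but Part (iii) can fail in it.

For example, let $Y$ pay 4 when up and 0 when down, and let $Z$ pay 2 when up and 1 when down. Let $Pr(u_Y)=0.9$, and let the signal about $Y$ be correct with probability $2/3$. Even after a bad signal, Individual 1 values $Y$ at $36/11>2$, so he chooses it. His payoff reveals which project is best, and all his successors choose correctly.

In CH's two-project model, such a failure requires the very first individual to be in a cascade.

**Proposition 2** *Let there be two projects, and let Assumptions 1 and 2 hold. Suppose that each private signal is a pair of conditionally independent binary signals, one per project, each depending only on that project's state and informative about it. Then an inefficient cascade occurs with positive probability. If Individual 1 is not in a cascade, then with positive probability an inefficient cascade lasts forever.*

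### 3.3 Noisy Reports of Payoffs

Now let the history record a noisy public report of each payoff in place of the payoff itself, as in CH's Proposition 2. Reports take finitely many values and are drawn independently given the state. The distribution of a report on project $n$ depends only on $s_n$.

**Proposition 3** *Suppose that each project's report distribution differs between its two states. Then Proposition 1 holds, with Assumption 3 imposed on reports in place of payoffs.*

## 4 Conclusion

Observable payoffs are informative enough to end switching between projects. Once a cascade has set in, they test only the project in use. Under Assumptions 1–3, these two facts imply that society sometimes settles on the wrong project. The proof of Parts (i)–(iii) uses nothing else about beliefs, and applies unchanged when each project has any finite number of states.

## Appendix

We write $E[X;A]$ for $E[X\mathbf 1_A]$. We use the standard device of drawing payoffs in advance. Given $s$, each project $n$ has an i.i.d. list $X_{n1},X_{n2},\dots$ with distribution $\mu(\cdot|s_n)$, independent of the other lists and of the signals. The $j$th adopter of $n$ receives $X_{nj}$. This leaves the joint distribution of states, signals and histories unchanged.

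**Lemma 1** *Under Assumption 1, almost surely only one project is chosen infinitely often.*

**Proof:** Fix two projects $Y,Z$ and an integer $k\ge1$, and put

$$D=\bar v_Y-\bar v_Z,\qquad \hat D=\frac1k\sum_{j=1}^k(X_{Yj}-X_{Zj}).$$

Given $s$, the summands are i.i.d. with mean $D$. Hence $E[(\hat D-D)^2]=c/k$ for a constant $c$.

Call an individual a *contrarian* if he moves after $Y$ and $Z$ have each been chosen at least $k$ times, and either chooses $Y$ while $\hat D\le0$ or chooses $Z$ while $\hat D>0$. Let $B_i$ be the event that $i$ is the first contrarian, and let $B=\bigcup_iB_i$.

Individual $i$'s information $I_i$ determines whether $B_i$ occurs, and on $B_i$ it determines $\hat D$. Since he chooses optimally, $\hat D\,E[D|I_i]\le0$ on $B_i$. Thus $E[\hat DD;B_i]\le0$. The $B_i$ are disjoint and $\hat DD$ is bounded, so $E[\hat DD;B]\le0$. Because $D^2\le(\hat D-D)^2+2\hat DD$,

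$$\Big(\min_s D^2\Big)Pr(B)\le E[D^2;B]\le c/k.$$

The minimum is positive by Assumption 1. If $Y$ and $Z$ are both chosen infinitely often, then $B$ occurs for every $k$, so this has probability zero. There are finitely many pairs of projects. $\|$

Let $C_n$ be the event that all but finitely many individuals are in a cascade on $n$.

**Lemma 2** *Under Assumption 3, if $Pr_s(C_n)>0$ and $t$ is a state with $t_n=s_n$, then $Pr_t(C_n)>0$.*

**Proof:** The event $C_n$ is the countable union, over histories $h$, of the events $C_n(h)$ that $h$ occurs and everyone after it is in a cascade on $n$.

Let $x_1,x_2,\dots$ be the entries of $n$'s list not used in $h$. Once $h$ has occurred, $C_n(h)$ holds exactly when, for every $m\ge0$, extending $h$ by $(n,x_1),\dots,(n,x_m)$ gives a history with a cascade on $n$. This is a condition on the $x_j$ alone. Given $s$, they are independent of the occurrence of $h$, and their distribution depends only on $s_n$. So

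$$Pr_s(C_n(h))=Pr_s(h)\,q(h,n,s_n)\tag{2}$$

for some function $q$.

The factor $Pr_s(h)$ is a finite product of probabilities of sets of signals and probabilities of payoffs. Signals and payoffs have the same supports in all states, so $Pr_s(h)>0$ in every state. Whether (2) is positive therefore depends on $s$ only through $s_n$. $\|$

**Proof of Proposition 1:**

**(i):** By Lemma 1, almost surely there are $n$ and $j$ such that everyone from Individual $j$ on chooses $n$. Fix $n$ and $j$. At a history with no cascade, some signal leads away from $n$, so $n$ is chosen with conditional probability at most $1-\delta$.

Consider the individuals from $j$ on who are not in a cascade. The probability that there are at least $m$ of them and that the first $m$ all choose $n$ is at most $(1-\delta)^m$. So it has probability zero that there are infinitely many and all choose $n$. Taking the union over $n$ and $j$ proves (i).

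**(ii) and (iii):** It suffices to prove (iii), so suppose that it fails. By (i), in each state $C_n$ then has probability one for the best project $n$. By Assumption 2, there are states $s$ and $t$ with different best projects, say $Y$ and $Z$ respectively. Take a state $r$ with $r_Y=s_Y$ and $r_Z=t_Z$. It has positive prior probability, and Lemma 2 gives

$$Pr_r(C_Y)>0\quad\text{and}\quad Pr_r(C_Z)>0.$$

At most one of $Y$ and $Z$ is best in $r$, a contradiction.

**(iv):** Since $\bar v_n(u_n)\ne\bar v_n(d_n)$, some payoff $x$ has $\rho\equiv\mu(x|u_n)/\mu(x|d_n)<1$. Let $h_m$ be $h$ followed by $m$ adoptions of $n$, each paying $x$. Suppose that the cascade lasts forever with probability one. By induction, every $h_m$ then has positive probability and carries a cascade on $n$. Actions in a cascade do not depend on signals, so

$$0\le E[\bar v_n-\bar v_{n'};h_m,\sigma]=\mu(x|d_n)^m\big(\alpha(d_n)+\rho^m\alpha(u_n)\big),$$

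where $\alpha(z)=E[\bar v_n-\bar v_{n'};h,\sigma,s_n=z]$. Condition (1) says that $\alpha(d_n)<0$, which gives a contradiction for large $m$.

For the last claim, let $n$ be the best project when all projects are up. By Assumption 2, some $n'$ satisfies $\bar v_n(u_n)>\bar v_{n'}(u_{n'})>\bar v_n(d_n)$. Let the prior probabilities of the up states tend to one. After any signal $\sigma$, Individual 1's posterior concentrates on the all-up state, so he is eventually in a cascade on $n$. By independence of the states, $E[\bar v_{n'}|\sigma,s_n=d_n]\to\bar v_{n'}(u_{n'})$, so (1) eventually holds at the empty history. $\|$

This completes the proof of the main theorem. The remaining proofs concern its two variants.

**Proof of Proposition 2:** If Individual 1 is in a cascade, it is inefficient with positive probability by Assumption 2. Suppose that he is not. Label the projects so that $\bar v_Y(u_Y)>\bar v_Z(u_Z)$, and put $D=\bar v_Y-\bar v_Z$. The event $A$ that Individual 1 chooses $Z$ has positive probability.

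We first show, following Sellke's argument, that with positive probability nobody chooses $Y$. Otherwise $A$ is, up to a null set, the disjoint union of the events $G_i$, $i\ge2$, that $i$ is the first to choose $Y$. Optimality gives

$$0\ge E[D;A]=\sum_{i\ge2}E[D;G_i],$$

with every summand nonnegative. So all summands vanish, and $E[D;G_2]=E[D;A\setminus G_2]=0$. Since $E[D|I_2]$ is nonnegative on $G_2$ and nonpositive on $A\setminus G_2$, it is zero throughout $A$. Therefore

$$\sum_sD(s)\,Pr(s,A)\,Pr(\sigma|s)=0$$

for each of Individual 2's four signals $\sigma$. The matrix $Pr(\sigma|s)$ is the Kronecker product of two invertible $2\times2$ matrices. Hence $D(s)Pr(s,A)=0$ for all $s$, contradicting Assumption 1.

By Proposition 1(i), there are now a state $s$ and a history $h$ containing only choices of $Z$ such that $Pr_s(C_Z(h))>0$. Equation (2) was derived without Assumption 3. Since $h$ contains no payoff from $Y$, both factors in (2) stay positive when $s_Y$ is replaced by $u_Y$. In that state $Y$ is best. $\|$

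**Proof of Proposition 3:** For each $n$, choose a report $e_n$ whose probability differs between $u_n$ and $d_n$. There are then constants $a_n,b_n$ with $a_n+b_nPr(e_n|s_n)=\bar v_n(s_n)$ in both states.

Draw lists of reports in place of lists of payoffs. In Lemma 1, let $X_{nj}$ equal $a_n+b_n$ if the $j$th report on $n$ is $e_n$, and $a_n$ otherwise. These variables are bounded, conditionally i.i.d. with mean $\bar v_n$, and public after the $j$th adoption, which is all that the lemma uses. In Lemma 2 and the proof of Proposition 1, read "report" for "payoff" and let $\mu$ denote the report distribution. $\|$
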